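# A Sharp Threshold for First-Order Stationarity on the Nonconvex $\ell_p$ Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the cost of finding an approximate first-order stationary point on the nonconvex $\ell_p$ ball depends on the number of variables. We show that the cost collapses in high dimension, at a tolerance determined by the Euclidean inradius $\rho$ of the ball. For every objective with $L$-Lipschitz gradient, two gradient evaluations give a point with stationarity residual $O(L\rho)$. For convex objectives the threshold is exactly $L\rho$. Specifically, the residual $(1+\delta)L\rho$ is reached with a number of evaluations that depends only on $p$ and $\delta$. A tolerance $\epsilon\le(1-\delta)L\rho$ requires $\epsilon^{-2+o(1)}$ evaluations as the dimension grows, even for randomized algorithms and strongly convex objectives. As a consequence, standard stopping tests can be passed far from every stationary point.

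***Keywords—*** nonconvex $\ell_p$ ball, sparse optimization, oracle complexity, Fréchet normal cone, sharp threshold

## 1 Introduction

Constraining the $\ell_p$ quasi-norm with $p\in(0,1)$ is a common way to obtain sparse solutions in signal recovery and statistical learning. Such a constraint lies between the $\ell_0$ and $\ell_1$ models, and projected gradient methods for it have recovery guarantees under suitable measurement assumptions [2, 3]. For a general objective the feasible set is too irregular for such guarantees, and algorithms aim at first-order stationary points.

Several algorithms of this kind are available. Wang, Yang and Jiang [1] described stationarity through the Fréchet normal cone and proposed the iteratively reweighted method IR1B. The projection problem is treated in [4, 5]. The hybrid Frank–Wolfe and gradient projection method of [6] has an $O(\epsilon^{-2})$ iteration bound for closely related optimality errors. We know of no published bound for this problem that has a smaller exponent or that improves with the dimension.

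Much more is known for convex feasible sets. The rate $\epsilon^{-2}$ is optimal for nonconvex objectives in high dimension, both without constraints [7] and with them [8]. The study of fixed dimension goes back to [9, 10]. The exponent two is now known to be optimal on $\mathbb R^d$ for fixed $d\ge 6$ [11, 12], and the optimal exponent on the cube $[0,1]^d$ tends to two as $d$ grows [12]. On these domains extra variables never help, because a hard instance can be padded with variables that it ignores.

In this paper, we ask whether extra variables can help on the $\ell_p$ ball. The question comes from the normal cone in [1, Lemma 4.2], which puts no condition on the zero components of a boundary point. An algorithm may therefore set the difficult variables to zero and use the others to make the constraint active. We show that this always succeeds above a certain tolerance, and we locate that tolerance.

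Some of the ingredients are known. Nonconvex $\ell_p$ models have many local solutions; for example, every basic feasible solution of linearly constrained $\ell_p$ minimization is one [13]. Adding a small quadratic in order to make gradients small follows Nesterov [14], and our projected gradient estimate is standard [15]. Our lower bound is a reduction from a theorem of Ou, Paudice and Wang [12], stated below as Theorem 4.7. The reduction cancels the curvature of the objective against that of the boundary. A cancellation with the opposite signs, between a concave objective and an unknown convex set, appears in [8].

Let $R$ be the $\ell_p$ radius of the ball in $\mathbb R^n$, let $\rho=Rn^{1/2-1/p}$, and let $L$ be the Lipschitz constant of the gradient. Our contributions are the following.

1. For every smooth objective, an explicit method reaches the residual $C_pL\rho$ with two gradient evaluations. No deterministic method reaches this order with one.
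2. For convex objectives, the residual $(1+\delta)L\rho$ is reached with a number of evaluations that is independent of $n$, $L$ and $R$.
3. For $\epsilon\le(1-\delta)L\rho$ the complexity is $(LR/\epsilon)^{2-o(1)}$ as $n\to\infty$, even for strongly convex objectives.

Thus, for convex objectives and a given small tolerance, the complexity falls from nearly $(LR/\epsilon)^2$ to a constant as the dimension passes $(LR/\epsilon)^{2p/(2-p)}$.

## 2 Preliminaries

We fix $p\in(0,1)$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|x\|_p^p=\sum_i|x_i|^p$, and $e_i$ for the $i$th coordinate vector. The support of $x$ is $\mathcal I(x)$. For an index set $S$, the subvector on $S$ is $x_S$, and $\mathbb R^S$ is identified with the vectors supported in $S$. We define $\nu(x)$ by
$$\nu_i(x)=|x_i|^{p-1}\operatorname{sgn}(x_i)\ \text{ for } i\in\mathcal I(x),\qquad \nu_i(x)=0\ \text{ otherwise}.$$

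For an integer $m\ge1$ put $\rho_m=m^{1/2-1/p}$, and put $q=2/(2-p)$. Hölder's inequality gives, for $x\in\mathbb R^n$,
$$\|x\|\ge\rho_n\|x\|_p,\qquad\text{and}\qquad \|x\|_1\le\|x\|^{2-q}\le 1\ \text{ if }\|x\|_p\le1. \tag{1}$$
The first inequality is an equality when all $|x_i|$ are equal. Hence $\rho_n$ is the radius of the largest centered Euclidean ball inside the unit $\ell_p$ ball.

## 3 Algorithm description

We consider the problem
$$\min_x\ f(x)\quad\text{s.t.}\quad x\in\Omega:=\{x\in\mathbb R^n\mid\|x\|_p^p\le r\}, \tag{$\mathscr P$}$$
where $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$. Let $R=r^{1/p}$. Replacing $f(x)$ by $f(Rx)/(LR^2)$ divides all gradients by $LR$. We therefore assume $L=r=1$ until Section 4.5.

For a vector $a$ with no zero component in a nonempty set $S$, define
$$X(a,S)=-\frac{v}{\|v\|_p},\qquad v_i=\begin{cases}\operatorname{sgn}(a_i)|a_i|^{-1/(1-p)},&i\in S,\\0,&i\notin S.\end{cases} \tag{2}$$
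This is the boundary point with support $S$ at which the linear function $\langle a,\cdot\rangle$ is stationary.

Both algorithms begin by evaluating $g=\nabla f(0)$. For parameters $m$ and $K$ they test whether
$$|g_i|\ge Km^{-1/p}\quad\text{for at least $m$ indices } i. \tag{3}$$
If (3) holds, they call the following procedure, which uses one more gradient.

> **Procedure Align$(m,K)$**
> 1. For $j\ge0$ let $\tau_j=2^jKm^{-1/p}$ and $B_j=\{i\mid\tau_j\le|g_i|<2\tau_j\}$.
> 2. Choose $j$ with $|B_j|\ge(1-2^{-p/2})2^{-jp/2}m$. Set $B=B_j$ and $\tau=\tau_j$.
> 3. Set $x^1=X(g,B)$ and evaluate $g'=\nabla f(x^1)$.
> 4. Set $B'=\{i\in B\mid|g_i'-g_i|\le\tau/2\}$ and return $x^2=X(g',B')$.

If (3) fails, many components of $g$ are small, and the first algorithm spreads the constraint evenly over them. Below, $A=A(p)\ge1$ is the constant of Lemma 4.3.

> **Algorithm 1 (smooth objectives)**
> 1. Set $m=\lceil n/2\rceil$ and $K=A$.
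> 2. If (3) holds, return Align$(m,K)$.
> 3. Otherwise choose a set $S$ of $m$ indices with $|g_i|<Km^{-1/p}$. Return the vector equal to $m^{-1/p}$ on $S$ and to zero elsewhere.

The second algorithm minimizes a regularized objective over the components with small gradient before it moves to the boundary.

> **Algorithm 2 (convex objectives, parameter $\delta\in(0,1)$)**
> 1. Set $\alpha=p\delta/4$, $m=\lceil\alpha n\rceil$, $K=A\alpha^{-1/p}$, $M=A\alpha^{-2/p}$ and $\mu=(\delta/3)^{2/p}(2M)^{1-2/p}$.
> 2. If (3) holds, return Align$(m,K)$.
> 3. Otherwise let $S=\{i\mid|g_i|<Km^{-1/p}\}$ and $F=f+\frac\mu2\|\cdot\|^2$. From $x^0=0$ take $N=\lceil18/\mu\rceil$ steps
> $$x^{k+1}\in\operatorname*{argmin}_{x\in\Omega\cap\mathbb R^S}\ \langle\nabla F(x^k),x-x^k\rangle+2\|x-x^k\|^2. \tag{4}$$
> Let $\bar x$ be the endpoint of the shortest step.
> 4. Choose $\sigma\in\{-1,1\}^S$ with $\sigma_i\bar x_i\ge0$. Return $\bar x+t\sigma$, where $t\ge0$ solves $\|\bar x+t\sigma\|_p=1$.

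Algorithm 1 needs only a sort and $O(n)$ elementary operations. Subproblem (4) is a Euclidean projection onto an $\ell_p$ ball. Once $\nabla F(x^k)$ is known it does not involve $f$, so it is not charged in the oracle count.

## 4 Complexity analysis

We first define the residual and the oracle model. We then show that the algorithms are well defined, and prove the upper and lower bounds.

### 4.1 First-order optimality condition

The Fréchet normal cone $\mathcal N_\Omega(x)$ consists of the vectors $\eta$ with $\langle\eta,u-x\rangle\le o(\|u-x\|)$ as $u\to x$ in $\Omega$. Every local minimizer of $(\mathscr P)$ satisfies $-\nabla f(x)\in\mathcal N_\Omega(x)$.

**Definition 4.1.** The *residual* at $x\in\Omega$ is $E_f(x)=\operatorname{dist}(-\nabla f(x),\mathcal N_\Omega(x))$. The point $x$ is *$\epsilon$-stationary* if $E_f(x)\le\epsilon$.

**Lemma 4.2.** *If $\|x\|_p<1$, then $E_f(x)=\|\nabla f(x)\|$. If $\|x\|_p=1$, then $\mathcal N_\Omega(x)$ consists of the vectors that agree on $\mathcal I(x)$ with $\lambda\nu(x)$ for some $\lambda\ge0$, and so*
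$$E_f(x)=\min_{\lambda\ge0}\big\|(\nabla f(x)+\lambda\nu(x))_{\mathcal I(x)}\big\|. \tag{5}$$

*Proof.* The interior case is clear. On the boundary, [1, Lemma 4.2] shows that the stated vectors with $\lambda=p$ are normal. The normal cone is a closed cone, so this extends to all $\lambda\ge0$. Conversely, near $x$ the set $\Omega\cap\mathbb R^{\mathcal I(x)}$ is given by one smooth inequality with nonzero gradient $p\nu(x)$. The restriction of a normal vector to $\mathcal I(x)$ is normal to this set, hence a nonnegative multiple of $\nu(x)$. ∎

For $x=X(a,S)$, definition (2) gives $\nu(x)_S=-\|v\|_p^{1-p}a_S$. Therefore
$$-a\in\mathcal N_\Omega(X(a,S)). \tag{6}$$

A *query* at $x\in\mathbb R^n$ returns $f(x)$ and $\nabla f(x)$. Consider randomized algorithms that return an $\epsilon$-stationary point with probability at least $2/3$ for every $f$ as in $(\mathscr P)$. Let $T(n,\epsilon)$ be the infimum of their worst-case expected numbers of queries. Define $T_c(n,\epsilon)$ in the same way for convex $f$. All our upper bounds are deterministic and use only gradients at feasible points.

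### 4.2 Well-posedness

The first lemma shows that a large gradient makes the problem easy.

**Lemma 4.3.** *There is $A=A(p)\ge1$ with the following property. If $K\ge A$ and (3) holds, then Align$(m,K)$ is well defined and $E_f(x^2)\le(A/K)\rho_m$.*

*Proof.* In this proof $C$ denotes constants that depend only on $p$. By (3) we have $\sum_j|B_j|\ge m$. The thresholds in step 2 sum to $m$, so a suitable $j$ exists.

Let $k=|B|$ and $\theta=k^{-1/p}/\tau$. Step 2 gives $k^{-1/p}\le C2^{j/2}m^{-1/p}$. Since $\rho_k=(k^{-1/p})^{1-p/2}$, it follows that
$$\theta\le C2^{-j/2}/K,\qquad\rho_k\le C2^{j/2}\rho_m. \tag{7}$$

Let $v$ and $v'$ be the vectors in (2) for the pairs $(g/\tau,B)$ and $(g'/\tau,B')$, with $v'=0$ if $B'$ is empty. Dividing by $\tau$ does not change $X$. On $B$ we have $2^{-1/(1-p)}\le|v_i|\le1$. Hence
$$\|v\|_p\ge k^{1/p}/C,\qquad\|g'-g\|\le\|x^1\|\le C\rho_k=C\theta\tau\sqrt k. \tag{8}$$

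We claim that for every $i\in B$,
$$|v_i'-v_i|+\big||v_i'|^p-|v_i|^p\big|\le C|g_i'-g_i|/\tau.$$
If $i\in B'$, then $g_i/\tau$ and $g_i'/\tau$ have the same sign and have moduli in $[1/2,5/2]$. The powers involved are Lipschitz on that interval. If $i\notin B'$, the left side is at most $2$ while $|g_i'-g_i|/\tau>1/2$. This proves the claim.

By the claim, (8) and the Cauchy–Schwarz inequality,
$$\|v'-v\|\le C\theta\sqrt k,\qquad\big|\|v'\|_p^p-\|v\|_p^p\big|\le C\theta k\le C\theta\|v\|_p^p.$$
By (7), a large $A$ makes the last factor $C\theta$ at most $1/2$. Then $B'\ne\emptyset$, $\|v'\|_p\ge k^{1/p}/C$, and $\big|\|v\|_p/\|v'\|_p-1\big|\le C\theta$. Consequently
$$\|x^2-x^1\|\le\frac{\|v'-v\|}{\|v'\|_p}+\|x^1\|\left|\frac{\|v\|_p}{\|v'\|_p}-1\right|\le C\theta\rho_k\le\frac{C\rho_m}{K},$$
where the last step uses (7).

Finally, $-g'\in\mathcal N_\Omega(x^2)$ by (6). Thus $E_f(x^2)\le\|\nabla f(x^2)-\nabla f(x^1)\|\le\|x^2-x^1\|$. Taking $A$ at least as large as the last constant $C$ completes the proof. ∎

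The second lemma is the usual projected gradient estimate.

**Lemma 4.4.** *Let $\nabla F$ be $2$-Lipschitz, and suppose $F\ge F(0)-\Delta$ on $\Omega\cap\mathbb R^S$. Take $N$ steps of (4) from $0$, and let $\bar x$ be the endpoint of the shortest one. Then $F(\bar x)\le F(0)$, and the residual of $\bar x$ for the problem restricted to $\mathbb R^S$ is at most $6\sqrt{\Delta/N}$.*

*Proof.* Let $d^k=x^{k+1}-x^k$. The optimal value of (4) is nonpositive, so
$$F(x^{k+1})\le F(x^k)+\langle\nabla F(x^k),d^k\rangle+\|d^k\|^2\le F(x^k)-\|d^k\|^2.$$
The shortest step therefore has length at most $\sqrt{\Delta/N}$. By optimality in (4), the vector $-(\nabla F(x^k)+4d^k)_S$ is normal to the unit $\ell_p$ ball of $\mathbb R^S$ at $x^{k+1}$. The restricted residual at $x^{k+1}$ is thus at most $6\|d^k\|$. ∎

### 4.3 Upper bounds

**Theorem 4.5.** *Algorithm 1 makes at most two queries and returns a boundary point $x$ with $E_f(x)\le2^{1/p}(A+1)\rho_n$.*

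*Proof.* If (3) holds, Lemma 4.3 gives $E_f(x)\le\rho_m$. Otherwise at least $n-m+1\ge m$ indices satisfy $|g_i|<Am^{-1/p}$, so $S$ exists. The returned point has $\|x\|_p=1$ and $\|x\|=\rho_m$. Taking $\lambda=0$ in (5) gives
$$E_f(x)\le\|g_S\|+\|x\|\le(A+1)\rho_m.$$
In both cases we conclude from $\rho_m\le2^{1/p}\rho_n$. ∎

For convex objectives the constant can be brought arbitrarily close to one.

**Theorem 4.6.** *Let $f$ be convex. Algorithm 2 makes at most $C_p\delta^{-4/p^2}$ queries and returns a boundary point $x$ with $E_f(x)\le(1+\delta)\rho_n$. Here $C_p$ depends only on $p$.*

*Proof.* The number of queries is at most $N=\lceil18/\mu\rceil$, and $\mu$ equals $\delta^{4/p^2}$ times a constant depending on $p$. We bound the residual in two cases.

Case (i): condition (3) holds. Lemma 4.3 and $m\ge\alpha n$ give $E_f(x)\le\alpha^{1/p}\rho_m\le\rho_n$.

Case (ii): condition (3) fails. Then $|S|>(1-\alpha)n$, and $|g_i|\le Mn^{-1/p}$ on $S$. By Bernoulli's inequality,
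$$\rho_{|S|}\le(1-\alpha)^{-1/p}\rho_n\le\frac{\rho_n}{1-\delta/4}\le\Big(1+\frac\delta3\Big)\rho_n. \tag{9}$$
Put $D=(2M/\mu)^{1-p/2}\rho_n$. The definitions of $q$ and $\mu$ give
$$\tfrac\mu2D^q=Mn^{-1/p},\qquad\mu D=\delta\rho_n/3.$$
For $u\in\Omega\cap\mathbb R^S$, convexity and (1) yield
$$F(u)-F(0)\ge\langle g,u\rangle+\tfrac\mu2\|u\|^2\ge\tfrac\mu2\|u\|^{2-q}\big(\|u\|^q-D^q\big).$$
Hence $F\ge F(0)-\mu D^2/2$ on this set, and $F(u)\le F(0)$ implies $\|u\|\le D$.

Since $\mu\le1$, Lemma 4.4 applies. It gives $\|\bar x\|\le D$ and a restricted residual for $F$ of at most $6\sqrt{\mu D^2/(2N)}\le\mu D$. The restricted residual for $f$ is therefore at most $\mu D+\mu\|\bar x\|\le2\delta\rho_n/3$.

If $\|\bar x\|_p=1$, then $x=\bar x$. Formula (5) involves only the support, so $E_f(x)$ equals the restricted residual, and we are done.

If $\|\bar x\|_p<1$, then $\|\nabla f(\bar x)_S\|\le2\delta\rho_n/3$. The function $t\mapsto\|\bar x+t\sigma\|_p^p$ is continuous, increasing and at least $|S|t^p$. So step 4 is well defined, with $t\le|S|^{-1/p}$ and $\|x-\bar x\|\le\rho_{|S|}$. Taking $\lambda=0$ in (5) and using (9),
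$$E_f(x)\le\|\nabla f(x)_S\|\le\tfrac23\delta\rho_n+\rho_{|S|}\le(1+\delta)\rho_n.\qquad∎$$

### 4.4 Lower bounds

Let $Q=[0,1]^d$. Call $h$ *admissible* if it is differentiable near $Q$ and $\nabla h$ is $1$-Lipschitz on $Q$. An *$\epsilon$-solution* for $h$ is a point $v\in Q$ with $\operatorname{dist}(-\nabla h(v),\mathcal N_Q(v))\le\epsilon$.

**Theorem 4.7** (Ou, Paudice and Wang [12, Theorem 1])**.** *For each $d\ge6$ there are $c_d,\zeta_d>0$ such that the following holds for all sufficiently small $\epsilon$. Suppose a randomized algorithm uses value-and-gradient queries in $Q$ and finds an $\epsilon$-solution with probability at least $2/3$ for every admissible $h$. Then its worst-case expected number of queries is at least $c_d\,\epsilon^{-2d/(d+4)}/\log^{\zeta_d}(e/\epsilon)$.*

The next lemma removes the constraint $v\in Q$. It is proved in Appendix A.

**Lemma 4.8.** *For each $d$ there is $\Gamma\ge1$ with the following property. To every admissible $h$ and every $\epsilon'\in(0,1/2)$ one can associate $H\in C^\infty(\mathbb R^d)$ such that:*

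*(a) $\|\nabla^2H\|\le\Gamma$ everywhere, and $\langle\nabla H(u),u\rangle\ge\|u\|$ whenever $\|u\|\ge\Gamma$;*

*(b) $H(u)$ and $\nabla H(u)$ can be computed exactly with at most $\Gamma\log(1/\epsilon')$ queries to $h$;*

*(c) from any $u$ with $\|\nabla H(u)\|\le\epsilon'$, a $\Gamma\epsilon'$-solution for $h$ can be computed with at most $\Gamma\log(1/\epsilon')$ queries.*

We now place $H$ on a small patch of a low-dimensional face of $\Omega$. The face curves inward, which allows the objective to be strongly convex. The remaining variables are arranged so that they cannot be used to avoid the patch.

**Theorem 4.9.** *For all $\delta,\omega\in(0,1)$ there is $n_0=n_0(p,\delta,\omega)$ such that*
$$T_c(n,\epsilon)\ge\epsilon^{-2+\omega}\qquad\text{whenever } n\ge n_0\text{ and }0<\epsilon\le(1-\delta)\rho_n.$$
*The bound already holds for $C^2$ objectives that are strongly convex with a modulus depending only on $p,\delta,\omega$.*

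*Proof.* Fix $d\ge6$ with $8/(d+4)<\omega$, and put $m=d+1$. All constants below depend only on $p,\delta,d$. Since $\epsilon\le\rho_{n_0}$, we may assume that $n>m$ and that $\epsilon$ is smaller than any given positive constant of this kind.

*Step 1: the patch.* Write $x=(w,z)\in\mathbb R^m\times\mathbb R^{n-m}$. Let $\bar e=(1,\dots,1)/\sqrt m$, and write $w=t\bar e+y$ with $y\in\bar e^\perp\cong\mathbb R^d$. By the implicit function theorem, near $\rho_m\bar e$ the surface $\|w\|_p=1$ is a smooth graph $t=\psi(y)$ in the open positive orthant. Differentiating its equation gives
$$\nu(w)=\langle\nu(w),\bar e\rangle\,(\bar e-\nabla\psi(y))\quad\text{on the graph}, \tag{10}$$
and $\psi(0)=\rho_m$, $\nabla\psi(0)=0$, $\nabla^2\psi(0)=(1-p)\rho_m^{-1}I$.

Put $\Psi=-\frac12(2-\psi)^2$. Then $\nabla\Psi=(2-\psi)\nabla\psi$, and $\nabla^2\Psi(0)\succ(1-p)I$ because $\rho_m<1$. Choose $s\in(0,1)$ so small that the graph is defined for $\|y\|<3s$, that $\|\nabla\psi\|\le1$ and $\nabla^2\Psi\succeq(1-p)I$ there, and that
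$$\|w\|\le5s\sqrt m\quad\Longrightarrow\quad\|w\|_p^p<1-(1-\delta)^p. \tag{11}$$
Multiply $\Psi$ by a cutoff so that it becomes smooth and compactly supported on $\mathbb R^d$, and is unchanged for $\|y\|\le2s$. Let $C_0\ge1$ bound both $\|\nabla\Psi\|$ and $\|\nabla^2\Psi\|+1$.

*Step 2: the objective.* Let $\Phi(y)=\varphi(\|y\|)$, where $\varphi(0)=\varphi'(0)=0$ and $\varphi''(a)=\frac12\min\{1,\max\{a-s,0\}/s\}$. Then $\Phi$ is $C^2$, vanishes for $\|y\|\le s$, and satisfies $0\preceq\nabla^2\Phi\preceq\frac12I$. Since $\varphi'(a)\ge a/8$ for $a\ge2s$,
$$\nabla^2\Phi(y)\succeq\tfrac18I\quad\text{and}\quad\langle\nabla\Phi(y),y\rangle\ge s^2/2\qquad\text{for }\|y\|\ge2s. \tag{12}$$
Set
$$\gamma=\frac{s^2}{16C_0},\qquad\Lambda=\frac\Gamma s,\qquad\kappa=\frac{1-p}{2\Gamma\Lambda},\qquad\epsilon'=\frac{2\epsilon}{\gamma\kappa}.$$
Given an admissible $h$, take $H$ from Lemma 4.8 and put $G(y)=(\kappa/\Lambda)H(\Lambda y)$. Then $\nabla G(y)=\kappa\nabla H(\Lambda y)$, and
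$$\|\nabla^2G\|\le\frac{1-p}2,\qquad\langle\nabla G(y),y\rangle\ge\kappa\|y\|\quad\text{for }\|y\|\ge s. \tag{13}$$
Define
$$f(x)=\gamma\Big[\tfrac12(2-t)^2+\Psi(y)+G(y)\Big]+\Phi(y)+\tfrac12\|z\|^2.$$

The Hessian of $f$ is block diagonal in $(t,y,z)$. The $t$-block is $\gamma$ and the $z$-block is $I$. The $y$-block is at most $(\frac12+\frac1{16})I$. It is at least $\frac12\gamma(1-p)I$ for $\|y\|\le2s$, and at least $(\frac18-\frac1{16})I$ elsewhere. Thus $f$ is $C^2$, has a $1$-Lipschitz gradient, and is strongly convex with modulus $\gamma(1-p)/2$.

*Step 3: every $\epsilon$-stationary point lies on the patch.* Let $E_f(x)\le\epsilon$. Since $|t|\le1$, we have $\partial_tf=-\gamma(2-t)\le-\gamma$. For $\epsilon<\gamma/2$ this rules out interior points. By (5) there is $\lambda\ge0$ such that
$$\xi:=(\nabla f(x)+\lambda\nu(x))_{\mathcal I(x)}\quad\text{satisfies}\quad\|\xi\|\le\epsilon.$$

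Taking the inner product of $\xi$ with $(w,0)$ gives $\langle\nabla_wf,w\rangle\le\epsilon$. If $\|y\|\ge2s$, then (12), (13), $\|y\|\le1$ and $t(2-t)\le1$ would give
$$\langle\nabla_wf,w\rangle\ge-\gamma-\gamma C_0+s^2/2>\gamma>\epsilon.$$
Hence $\|y\|<2s$.

For each nonzero $z_i$, the corresponding component of $\xi$ has modulus
$$|z_i|+\lambda|z_i|^{p-1}. \tag{14}$$
Therefore $\rho_n\|z\|_p\le\|z\|\le\epsilon\le(1-\delta)\rho_n$, by (1). As $x$ is on the boundary, $\|w\|_p^p\ge1-(1-\delta)^p$. Now (11) and $\|y\|<2s$ imply $|t|>3s\sqrt m$. So every $w_i=t/\sqrt m+y_i$ has the sign of $t$ and modulus greater than $s$.

In particular $w$ has full support, and the component of $\xi$ along $\bar e$ gives
$$\lambda\langle\nu(w),\bar e\rangle\ge\gamma(2-t)-\epsilon\ge\gamma/2.$$
It follows that $w$ is positive. Since $\langle\nu(w),\bar e\rangle\le\sqrt m\,s^{p-1}$, we also get $\lambda\ge\gamma s^{1-p}/(2\sqrt m)$, which exceeds $\epsilon$ for small $\epsilon$. The quantity (14) is at least $\lambda$, because $|z_i|\le1$. Hence $z=0$ and $\|w\|_p=1$. The function $t\mapsto\|t\bar e+y\|_p^p$ is strictly increasing on the interval where $t\bar e+y$ is positive, so $t=\psi(y)$.

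*Step 4: the reduction.* Consider the linear map $t'\bar e+y'\mapsto y'+t'\nabla\psi(y)$. Its norm is at most $2$, and it annihilates $\nu(w)$ by (10). Applying it to $\xi$ and using $\nabla\Psi=(2-\psi)\nabla\psi$ gives
$$\|\gamma\nabla G(y)+\nabla\Phi(y)\|\le2\epsilon.$$
If $\|y\|\ge s$, the radial component of this vector is at least $\gamma\kappa$ by (13), which is impossible for small $\epsilon$. Thus $\|y\|<s$ and $\nabla\Phi(y)=0$. We conclude that $\|\nabla H(\Lambda y)\|\le\epsilon'$.

Suppose an algorithm for $(\mathscr P)$ succeeds on all such $f$ with probability at least $2/3$, using at most $N$ queries in expectation. Simulate it by Lemma 4.8(b), and apply Lemma 4.8(c) at $u=\Lambda y$. This finds a $\Gamma\epsilon'$-solution for every admissible $h$ with probability at least $2/3$, using at most $\Gamma(N+1)\log(1/\epsilon')$ queries in expectation. The tolerance $\Gamma\epsilon'$ is a constant multiple of $\epsilon$, and $2d/(d+4)>2-\omega$. Theorem 4.7 therefore gives $N\ge\epsilon^{-2+\omega}$ for small $\epsilon$. ∎

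The second query in Theorem 4.5 cannot be dispensed with.

**Proposition 4.10.** *Let $K\ge1$. For all large $n$, no deterministic algorithm with one query returns a $K\rho_n$-stationary point for every convex quadratic with $1$-Lipschitz gradient.*

*Proof.* Suppose such an algorithm exists. Let $\epsilon=K\rho_n$, and let $x^0$ be its query. Let $x$ be its output when the oracle returns the value $0$ and the gradient $a$. This answer is consistent with every quadratic whose gradient is $a+W(\,\cdot-x^0)$, where $0\preceq W\preceq I$, and whose value at $x^0$ is $0$.

We first show that
$$\|x-x^0\|\le2\epsilon\quad\text{unless $x$ is a vertex }\pm e_i. \tag{15}$$
If $x$ is not a vertex, Lemma 4.2 provides a unit vector $\eta$ orthogonal to $\mathcal N_\Omega(x)$. Put $v=x-x^0$. Each of the vectors $\frac12(v\pm\|v\|\eta)$ equals $Wv$, where $W$ is the orthogonal projection onto its span. Hence $\big|\langle a+\frac12v,\eta\rangle\pm\frac12\|v\|\big|\le\epsilon$ for both signs, which gives (15).

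Take first $a=x^0$ and $W=I$. The residual is then $\|x\|$, so $\|x\|\le\epsilon<1$. By (15), $\|x^0\|\le3\epsilon$.

Next split the indices into $J$ blocks of size at most $\lceil n/J\rceil$, and take $a_i=\Theta^jn^{-1/p}$ on block $j=1,\dots,J$. The constants $J$ and $\Theta>K$ are chosen below, independently of $n$. With $W=I$, every vertex has residual at least $1-\|a\|_\infty-3\epsilon>\epsilon$ for large $n$. So (15) gives $\|x\|\le5\epsilon$. With $W=0$, the inequality $\|a\|>\epsilon$ forces $\|x\|_p=1$, and $\xi=(a+\lambda\nu(x))_{\mathcal I(x)}$ has norm at most $\epsilon$ for some $\lambda\ge0$.

Put $u=n^{1/p}x$. The average of $|u_i|^p$ is $1$, and the average of $u_i^2$ is at most $25K^2$. By the Paley–Zygmund inequality, at least $3cn$ indices have $|u_i|^p\ge1/2$, where $c=(5K)^{-2p}/12$. Let $b=5K/\sqrt c$. By Markov's inequality, at least $cn$ of these indices also satisfy $|u_i|\le b$ and $|\xi_i|\le bn^{-1/p}$.

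If $\Theta\ge2b$, then $a_i/2\le\lambda|x_i|^{p-1}\le3a_i/2$ at these indices. The corresponding $a_i$ thus differ by a factor of at most $3(2^{1/p}b)^{1-p}$. Choosing $\Theta$ larger than this factor puts all these indices in one block. That is impossible for $J>2/c$ and large $n$. ∎

### 4.5 The threshold

We now collect the results for general $L$ and $r$.

**Theorem 4.11.** *Let $R=r^{1/p}$, $\rho=Rn^{1/2-1/p}$ and $\delta,\omega\in(0,1)$. There is a constant $C_p$ depending only on $p$ such that:*

*(a) if $\epsilon\ge C_pL\rho$, then $T(n,\epsilon)\le2$;*

*(b) if $\epsilon\ge(1+\delta)L\rho$, then $T_c(n,\epsilon)\le C_p\delta^{-4/p^2}$;*

*(c) if $0<\epsilon\le(1-\delta)L\rho$ and $n\ge n_0(p,\delta,\omega)$, then*
$$(LR/\epsilon)^{2-\omega}\le T_c(n,\epsilon)\le T(n,\epsilon)\le\lceil54(LR/\epsilon)^2\rceil.$$

*In particular, for fixed $c>0$ and $n\to\infty$, the complexity $T_c(n,cL\rho)$ stays bounded if $c>1$, and equals $n^{2/p-1+o(1)}$ if $c<1$.*

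*Proof.* Normalize $L=r=1$. After Theorems 4.5, 4.6 and 4.9, only the last inequality in (c) remains. Let $g=\nabla f(0)$.

If $|g_i|\ge1$ for some $i$, take $x=-\operatorname{sgn}(g_i)e_i$. Then $\operatorname{sgn}(g_i)\nabla_if(x)\ge0$, so $E_f(x)=0$ by (5). Otherwise $f(x)\ge f(0)-\|x\|_1-\frac12\|x\|^2\ge f(0)-\frac32$ on $\Omega$. Apply Lemma 4.4 with $F=f$, with $S$ the set of all indices, and with $N=\lceil54/\epsilon^2\rceil$. ∎

## 5 Examples

This section gives two analytical consequences of the results. No numerical experiments are reported.

### 5.1 The stopping test of IR1B

At a boundary point $x$, IR1B [1] computes $x^+=\Pi_{\mathcal C}(x-\nabla f(x)/\beta)$ with $\beta>L$. Here $\Pi_{\mathcal C}$ is the projection onto the weighted $\ell_1$ ball
$$\mathcal C=\Big\{u\in\mathbb R^{\mathcal I(x)}\ \Big|\ \sum_{i\in\mathcal I(x)}|x_i|^{p-1}|u_i|\le r\Big\}.$$
The method stops when $\|x^+-x\|\le\mathrm{tol}$.

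By Lemma 4.2, every $\eta\in\mathcal N_\Omega(x)$ is also normal to $\mathcal C$ at $x$, so $\Pi_{\mathcal C}(x+\eta/\beta)=x$. Since $\Pi_{\mathcal C}$ is nonexpansive, $\|x^+-x\|\le E_f(x)/\beta$. Hence, if $\mathrm{tol}\ge C_p\rho$, IR1B started at the output of Algorithm 1 stops after its first step, whatever the objective.

### 5.2 A least-squares objective

Let $L=r=1$ and $f(x)=\frac12\|x-\frac12e_1\|^2$. By Lemma 4.2, the only stationary point is $\frac12e_1$. The boundary point $x=(n-1)^{-1/p}(0,1,\dots,1)$ is at distance more than $1/2$ from it, yet $E_f(x)=\rho_{n-1}$. For $p=1/2$ and $n=10^4+1$, this residual is $10^{-6}$.

## 6 Conclusions

We determined how the dimension affects the cost of approximate stationarity on the nonconvex $\ell_p$ ball. For convex objectives, the complexity jumps from a constant to $(LR/\epsilon)^{2-o(1)}$ when the tolerance falls below $L$ times the inradius. For general smooth objectives, two gradients suffice above a constant multiple of that value. A stopping tolerance for the Fréchet residual should therefore be chosen below $Lr^{1/p}n^{1/2-1/p}$.

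Three points remain open. For nonconvex objectives we locate the threshold only between $L\rho$ and $C_pL\rho$. We do not determine the complexity at $\epsilon=L\rho$, or the best dependence on $\delta$ above it. Below the threshold, our bounds match in the exponent but not up to constant factors.

## Appendix A: Proof of Lemma 4.8

We approximate the Moreau envelope of $h$ by patching quadratics, as in Whitney's extension method. Constants $C$ depend only on $d$.

*The envelope.* For $u\in\mathbb R^d$ let $\phi_u(v)=h(v)+\|v-u\|^2$. On $Q$ this function is strongly convex and has a $3$-Lipschitz gradient. Let $P(u)$ be its minimizer over $Q$, and let $V(u)$ be its minimum. The projected gradient iteration
$$v^0=0,\qquad v^{k+1}=\Pi_Q\big(\tfrac13(v^k-\nabla h(v^k)+2u)\big) \tag{16}$$
is a contraction with factor $2/3$ and fixed point $P(u)$. The fixed point equation shows that $P$ is $2$-Lipschitz. By Danskin's theorem $\nabla V(u)=2(u-P(u))$, so $\nabla V$ is $6$-Lipschitz.

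Fix $k\le C\log(1/\epsilon')$ with $(2/3)^k\sqrt d\le\epsilon'$, and write $v_u=v^{k+1}$. Both $v^k$ and $v_u$ lie within $\epsilon'$ of $P(u)$. The point $v_u$ minimizes over $Q$ the quadratic upper model of $\phi_u$ at $v^k$. Evaluating that model at $P(u)$ and using convexity gives
$$0\le\phi_u(v_u)-V(u)\le\tfrac32\|v^k-P(u)\|^2\le\tfrac32\epsilon'^2.$$

*The patching.* For a grid point $a\in\epsilon'\mathbb Z^d$ define $V_a(u)=h(v_a)+\|v_a-u\|^2$. Then $|V_a(a)-V(a)|\le\frac32\epsilon'^2$ and $\|\nabla V_a(a)-\nabla V(a)\|\le2\epsilon'$. Both gradients are Lipschitz, so
$$|V_a(u)-V(u)|\le C\epsilon'^2,\qquad\|\nabla V_a(u)-\nabla V(u)\|\le C\epsilon'\qquad\text{if }\|u-a\|_\infty\le\epsilon'. \tag{17}$$
Fix a smooth $\chi\ge0$ with compact support in $(-1,1)^d$ whose integer translates sum to one. Put $\chi_a(u)=\chi((u-a)/\epsilon')$ and
$$H=\sum_a\chi_aV_a.$$
Each point lies in the support of at most $2^d$ terms. Since $\sum_a\nabla\chi_a=0$ and $\sum_a\nabla^2\chi_a=0$,
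$$\nabla H-\nabla V=\sum_a\big[\chi_a(\nabla V_a-\nabla V)+(V_a-V)\nabla\chi_a\big],$$
$$\nabla^2H=2I+\sum_a\big[\nabla\chi_a(\nabla V_a-\nabla V)^T+(\nabla V_a-\nabla V)\nabla\chi_a^T+(V_a-V)\nabla^2\chi_a\big].$$
We have $\|\nabla\chi_a\|\le C/\epsilon'$ and $\|\nabla^2\chi_a\|\le C/\epsilon'^2$. Thus (17) gives $\|\nabla H-\nabla V\|\le C\epsilon'$ and $\|\nabla^2H\|\le C$.

*The three properties.* Since $\|P(u)\|\le\sqrt d$, we have $\langle\nabla H(u),u\rangle\ge(2\|u\|-2\sqrt d-C)\|u\|$. Together with the Hessian bound, this proves (a) for large $\Gamma$.

Evaluating $H$ and $\nabla H$ at a point takes at most $2^d$ runs of (16), which proves (b).

For (c), let $\|\nabla H(u)\|\le\epsilon'$. Then $\|u-P(u)\|=\frac12\|\nabla V(u)\|\le C\epsilon'$. Run (16) at $u$. Its last step shows that
$$-\nabla h(v^k)-2(v^k-u)+3(v^k-v_u)\in\mathcal N_Q(v_u).$$
Therefore $\operatorname{dist}(-\nabla h(v_u),\mathcal N_Q(v_u))\le4\|v^k-v_u\|+2\|v^k-u\|\le C\epsilon'$. ∎
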